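# Exact Convex Multiple Sequence Alignment via k-mer Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consensus form of Multiple Sequence Alignment (MSA) asks for a string of least total edit distance to $N$ given sequences. The problem is NP-hard, but a convex relaxation based on atomic norms has been reported to find the ground truth on simulated data. We determine when relaxations of this kind are tight. The existing one is not: on sequences of equal length its value is $O(N)$, however long they are. We couple the sequences through the $k$-mer counts of the consensus instead. For descendants of a random ancestor of length $L$ over $\sigma$ letters, the resulting linear program has a sharp threshold at $k=\log_\sigma L$. Below it, the value under random mutations is a vanishing fraction of the optimum. For $k\ge(1+\eta)\log_\sigma L$ the program is exactly tight, for every $N$ and under adversarial insertions, deletions and substitutions of small constant density. This takes $O(L^{1+\eta})$ multipliers per sequence, and every data-independent dual decomposition needs $\Omega(L)$. At arbitrary mutation rates, the value per letter converges to the smaller of the true optimum and a distortion-rate function for edit distance.

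## 1 Introduction

*Star Alignment*, also called the median string problem, is a standard formulation of MSA. It is NP-hard [7], and the best input sequence gives a 2-approximation [9]. Integer programming formulations [1] solve it without a polynomial time bound.

Yen et al. [18] relaxed the problem to a linear objective over the intersection of two atomic-norm balls. Zhang, Yen, Ravikumar and Dhillon [19] solved this relaxation by entropy-regularized dual decomposition, and their rounded solutions matched the ground truth on all their synthetic data sets. Their analysis bounds the distance to the optimum of the relaxation. It leaves open whether that optimum is close to the optimum of the alignment problem, and whether any convex program of similar size stays tight as the sequences grow.

The average-case guarantees we know of use other methods. For a random ancestor and a small indel rate $p$, Chakraborty, Das and Krauthgamer [3] compute a $(1+O(p\log\frac1p))$-approximate median. Ganesh and Sy [8] compute the exact distance between two related strings in near-linear time. Approximate trace reconstruction [4, 5] estimates the ancestor, which need not be an optimal consensus. Zhang and Waterman [20] use the de Bruijn graph of $k$-mers as an alignment heuristic. To our knowledge, no convex relaxation of MSA has been proved tight at a constant indel rate.

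In this paper we give such a relaxation and determine where it stops working. Each sequence chooses a distribution over consensus strings, and all the distributions must have the same expected $k$-mer counts. Write $\mathrm{LP}_k$ for its value and $\mathrm{OPT}$ for the optimal Star score. We prove the following.

- **Exactness (Theorem 2).** For every $\eta>0$ there is $\epsilon>0$ such that, for almost every ancestor, $\mathrm{LP}_k=\mathrm{OPT}$ whenever $k\ge(1+\eta)\log_\sigma L$ and each sequence has at most $\epsilon\log_\sigma L$ edits in any $\log_\sigma L$ consecutive sites. The edits and the number of sequences are otherwise arbitrary. At the smallest such $k$ the program has $O(NL^{2+\eta})$ variables, against $O(NL^2)$ in [19].
- **The value at every mutation rate (Theorem 3).** Under random mutations, if $N,L\to\infty$ and $(\log_\sigma L)/k\to R$, the value per letter tends to $\min\{\gamma,D(R)\}$. Here $\gamma$ is the optimum per letter and $D$ is a distortion-rate function that vanishes exactly for $R\ge1$. Indexing the $k$-mers by position does not change the limit.
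- **Lower bounds (Proposition 1 and Theorem 1).** The relaxation of [18, 19] has integrality gap $\Omega(L)$. No data-independent dual decomposition with $o(L)$ multipliers per sequence certifies a constant fraction of the optimum.

The threshold is half of the value $2\log_\sigma L$ at which $k$-mer counts determine a random string [6]. The results are asymptotic, the constants are not optimized, and we report no experiments.

## 2 Multiple Sequence Alignment

Fix an alphabet $\Sigma$ of size $\sigma\ge2$, and write $\log$ for $\log_\sigma$. The substring $u(i,j]=u_{i+1}\cdots u_j$ is said to *start at* $i$. An alignment of $x$ with $z$ is a monotone path in a grid. Each step reads a letter of $x$, emits a letter of $z$, or does both (a diagonal step). A diagonal step on equal letters is a *match* and is free. Every other step costs 1. The least cost is the edit distance $d(x,z)$, and Star Alignment is the problem

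$$\mathrm{OPT}=\min_z \mathrm{cost}(z),\qquad \mathrm{cost}(z)=\sum_{n=1}^N d(x_n,z).$$

A path of cost $c$ drifts by at most $c$ diagonals. Hence $d(u,v)\le c$ implies $d(u(i,j],v(i,j])\le3c$. By listing edits in order of position, the number of words within distance $r$ of a word of length at most $t$ is at most

$$\binom{t+r}{r}(2\sigma+2)^r. \tag{1}$$

The *ancestor* $s$ is uniform in $\Sigma^L$, and "whp" means with probability tending to 1 as $L\to\infty$. A descendant is a concatenation $x=X_1\cdots X_L$ of possibly empty *fragments*, one for each site of $s$. For an interval $J$ of sites, $x[J]$ is the concatenation of the fragments in $J$. We use two mutation models.

**Adversarial model.** The string $x$ is an *$(r,k)$-copy* of $s$ if $\sum_{i\in J}d(s_i,X_i)\le r$ for every interval $J$ of at most $k$ sites.

**Random model.** Given $s$, all fragments $X_{n,i}$ are independent, with a fixed law that depends only on $s_i$. The length of a fragment is independent of $s_i$ and has mean $g>0$ and a finite exponential moment. When $s_i$ is uniform, the fragment is a uniform word given its length. This covers the TKF91 model [15] used in [19] at all rates, with uniform letter frequencies and the immortal link omitted.

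In the random model, let $F$ be a function of at most $T$ independent fragments that changes by at most $|X|+|X'|$ when a fragment $X$ is replaced by $X'$. Then

$$\Pr(|F-\mathbb EF|\ge\epsilon T)\le2e^{-c\epsilon^2T}\qquad(0<\epsilon\le1), \tag{2}$$

with $c>0$ depending only on the model. The same holds conditionally on $s$ (Appendix A). For functions of independent letters we use McDiarmid's inequality [13].

## 3 Convex Relaxation

In the relaxation of [18, 19], strings are enclosed in symbols $*$ and $\#$. A state records a position in $x_n$, a position in the consensus, and the consensus symbol there. A transition therefore specifies one or two consecutive consensus symbols. A vector $W$ is feasible exactly when:

1. for each $n$, $W^{(n)}[e]$ is the probability that some random alignment path of $x_n$ uses transition $e$;
2. for some distribution $\nu$ on consensus strings, each $W^{(n)}[e]$ is at most the $\nu$-probability that the consensus agrees with $e$.

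The second condition is an inequality because the set of consensus atoms is closed under zeroing coordinates. The objective is the total expected path cost. A sequence can satisfy the second condition almost for free by spreading its path over a few diagonals.

**Proposition 1** (Collapse)**.** *Suppose that the $x_n$ are nonempty and that the length bound admits consensus strings of $\ell>\sigma^2$ letters. The value of the atomic-norm relaxation is at most*
$$(2\sigma^2+1)N+\sum_n\big||x_n|-\ell\big|.$$

*Proof.* Let $\nu$ be uniform on $\Sigma^\ell$. A transition that specifies $j\le2$ letters may then carry weight $\sigma^{-j}$.

Put $m=\min(|x_n|,\ell-\sigma^2)$ and draw $a$ uniformly from $\{1,\dots,\sigma^2\}$. Let $z\in\Sigma^\ell$ carry the first $m-1$ letters of $x_n$ at positions $a+1,\dots,a+m-1$, and independent uniform letters elsewhere. The path emits $a$ letters, takes $m$ diagonal steps, emits the rest of $z$, reads the rest of $x_n$, and matches $\#$.

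Each of the $m$ diagonal transitions determines $a$, so it has probability at most $\sigma^{-2}$. Given $a$, every other transition specifies only uniform letters, so it also respects its bound. The cost is at most $(\ell-m)+(|x_n|-m)+1\le\big||x_n|-\ell\big|+2\sigma^2+1$. $\square$

Under random substitutions all lengths equal $L$ and $\mathrm{OPT}=\Omega(NL)$ (Section 6), so the integrality gap is $\Omega(L)$. This does not contradict the experiments of [19], which report the scores of rounded iterates.

## 4 Dual Decomposition and k-mer Counts

### 4.1 Dual Decomposition

A dual decomposition gives each sequence its own consensus and asks these to agree on some features. For a feature map $\phi$ on $\Sigma^*$, define

$$\mathrm{LP}(\phi)=\inf\Big\{\sum_n\mathbb E_{z\sim\mu_n}d(x_n,z)\ :\ \mathbb E_{\mu_1}\phi=\dots=\mathbb E_{\mu_N}\phi\Big\}, \tag{3}$$

where the $\mu_n$ are finitely supported distributions on strings. Any multipliers with $\sum_n\lambda_n=0$ satisfy

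$$\sum_n\inf_z\big[d(x_n,z)-\langle\lambda_n,\phi(z)\rangle\big]\le\mathrm{LP}(\phi)\le\mathrm{OPT}.$$

**Theorem 1** (Number of Multipliers)**.** *In the random model, every map $\phi:\Sigma^*\to\mathbb R^p$ chosen independently of the data has $\mathbb E\,\mathrm{LP}(\phi)=O(N\sqrt{pL})$.*

*Proof.* We use the Yao–Yao theorem [17] in the form of [12, Theorem 3 and Proposition 4]. For a probability measure on $\mathbb R^p$ that vanishes on hyperplanes, there are a point $q$ and $2^p$ regions of measure $2^{-p}$ such that every closed half-space containing $q$ contains a region. By separation, $q$ lies in the convex hull of any set that meets every region.

Let $\ell=\lfloor gL\rfloor$ and let $U$ be uniform in $\Sigma^\ell$. Apply the theorem to $\phi(U)$ plus uniform noise in a ball of radius $\theta$. Let $Z_i$ be the set of $z\in\Sigma^\ell$ with $\phi(z)$ within $\theta$ of region $i$, so that $\Pr(U\in Z_i)\ge2^{-p}$. Let $\theta\to0$ along a sequence on which the sets $Z_i$ are constant and $q$ converges. The limit $q$ lies in the convex hull of $\phi(z_1),\dots,\phi(z_{2^p})$ for every choice of $z_i\in Z_i$.

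Let $f_i$ be the Hamming distance from $U$ to $Z_i$. By McDiarmid's inequality it is sub-Gaussian with variance proxy $\ell/4$. Hence both $\mathbb Ef_i$ and $\mathbb E\max_i(f_i-\mathbb Ef_i)$ are at most $\sqrt{\ell p\ln2/2}$.

Truncate $x_n$, or extend it by random letters, to a uniform word $u_n\in\Sigma^\ell$. This takes $O(\sqrt L)$ edits in expectation. Choose $z_i\in Z_i$ nearest to $u_n$, and let $\mu_n$ be a distribution on these strings with $\mathbb E_{\mu_n}\phi=q$. This is feasible and has the stated cost. $\square$

### 4.2 k-mer Counts & Flows

For $k\ge2$, a *window* of a string is an occurrence of a substring of length $k$. Let $\phi_k(z)$ count the occurrences of each $k$-mer in $*^{k-1}z\,\#^{k-1}$. Let $\phi_k^+(z)$ indicate which $k$-mer occurs at each position. Write $\mathrm{LP}_k\le\mathrm{LP}_k^+$ for the two values of (3).

In both families, a solution feasible at order $k$ is feasible at smaller orders. With a common length bound, the constraints of $\mathrm{LP}_2^+$ imply those of Section 3. We prove positive results for $\mathrm{LP}_k$ and negative results for $\mathrm{LP}_k^+$.

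To compute $\mathrm{LP}_k$, give sequence $n$ a graph with states $(t,v)$. Here $t$ letters of $x_n$ have been read, and $v$ holds the last $k-1$ emitted symbols. The source is $(0,*^{k-1})$. Edges are the three kinds of alignment step, and emitting $a$ adds one to the count of $va$. Each state $(|x_n|,v)$ has a free edge to the sink, which adds the windows of $v\#^{k-1}$. The *flow program* minimizes the total cost of $N$ unit flows with equal $k$-mer counts. It is a linear program with $O(\sigma^k\sum_n(|x_n|+1))$ variables.

**Lemma 1** (Flow Formulation)**.** *The flow program has value $\mathrm{LP}_k$. Decompose a feasible flow of cost $V$ into paths and cycles, and let $\nu_n$ be the law of the string emitted by the paths of sequence $n$. For every $\theta\in(0,1)$, (3) has a feasible solution with $\mu_n\ge(1-\theta)\nu_n$ and cost at most $V+C\theta$, where $C$ does not depend on $\theta$.*

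*Proof.* Optimal alignments turn a solution of (3) into a flow of the same cost.

Conversely, fix a string $z_0$ containing every word of length $k-1$. A cycle only emits letters. Splicing those letters into $z_0$, after an occurrence of the cycle's starting word $v$, adds exactly the cycle's counts. It increases the distance to $x_n$ by at most the cycle's cost. Let $\nu'_n$ be the law of the result when each cycle of weight $a$ is spliced a bounded random number of times with mean $(1-\theta)a/\theta$. Then $\mu_n=(1-\theta)\nu_n+\theta\nu'_n$ works with $C=\mathrm{cost}(z_0)$. $\square$

## 5 Exactness Analysis

We construct a dual certificate in three steps. We first find anchors in the ancestor, with each consecutive pair inside an identifiable stretch shorter than $k$. We then express the edit distance between copies of the ancestor as a sum over $k$-mers. Finally, we use this sum to define multipliers that replace each sequence's objective by the average objective. The multipliers are small enough that every subproblem has its minimizers where the sum is valid.

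Fix $\eta\in(0,1]$ and an integer $m$ with $(1+\eta)\frac{m-2}{m+2}>1+\frac\eta2$. Put

$$k=\lceil(1+\eta)\log L\rceil,\qquad h=\lfloor k/(m+2)\rfloor,\qquad r=\lfloor\delta k\rfloor,$$

where $\delta>0$ is small in terms of $\eta$, $m$ and $\sigma$. For large $L$,

$$(m-2)h\ge(1+\eta/2)\log L,\qquad h\ge200mr. \tag{4}$$

To avoid boundary cases, draw independent uniform *flanks* $\alpha,\omega\in\Sigma^{5k}$. In this section $s$, $x_n$ and $z$ stand for $\alpha s\omega$, $\alpha x_n\omega$ and $\alpha z\omega$, and copies leave the flank sites unchanged. Adding flanks preserves edit distances. The $k$-mer counts of $\alpha z\omega$ are an affine function of $\phi_k(z)$, since the padding symbols of a window show which flank letters replace them. So their expectations also agree in any feasible solution.

A *block* is an interval of sites $(ih,(i+1)h]$, and a *frame* is a union of $m$ consecutive blocks. A *self-matching* [10] of a word $u$ is an increasing partial map $\psi$ on its positions with $\psi(i)\ne i$ and $u_{\psi(i)}=u_i$.

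- A block $B$ is *rigid* if $s[B]$ has no self-matching of size $h-200r$.
- A frame $W$ is *unique* if every substring of $s$ within distance $10r$ of $s[W]$ starts within $10r$ of the start of $W$.

Let $B_1<\dots<B_M$ be the rigid blocks at distance at least $3k$ from both ends of $s$. Let $K_j$ be the smallest interval containing $B_j$ and $B_{j+1}$.

**Lemma 2** (Anchors)**.** *Whp, $B_1$ lies in the left flank, $B_M$ lies in the right flank, and each $K_j$ is contained in a unique frame $W_j$.*

*Proof.* Write $\Xi$ for any factor bounded by $\sigma^{\xi k}$ for large $L$, where $\xi\to0$ as $\delta\to0$. This absorbs polynomials in $k$ and counts such as (1) with radius $O(r)$.

An increasing partial map without fixed points has no cycles. So a given such map of size $t$ is a self-matching with probability $\sigma^{-t}$. The map is determined by its domain and range. Hence blocks are non-rigid independently, each with probability at most $\Xi\sigma^{-h}$.

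Let $\mathcal N$ be the following event: any two substrings of $s$, the first of length $(m-1)h$ or $mh$, whose starts differ by $t\le3k$ are at distance at least $\min(t,100r)$. A cheaper alignment matches no site to itself. It gives a self-matching of size at least $(m-1)h-100r$, whose domain and range are intervals with at most $100r$ points removed. Thus $\mathcal N$ fails with probability at most $L\Xi\sigma^{-(m-1)h}=o(1)$.

On $\mathcal N$, a non-unique frame $W$ has a *repeat*: a substring within distance $10r$ of $s[W]$ that starts more than $3k$ from the start of $W$. We claim that repeats of two distinct overlapping frames start at least $(1-1/m)h$ apart.

Suppose instead that the frames start at $a,a'$ and their repeats start at $p,p+t$, with $0\le t<(1-1/m)h$. By (4), the substring of length $(m-1)h$ starting at $p+t$ lies in both repeats. It is within distance $30r$ of each of the substrings of that length starting at $a+t$ and at $a'$. These two are then within distance $60r$, while their starts differ by an amount between $h/m$ and $3k$. This contradicts $\mathcal N$.

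Now fix $0\le b\le m-1$ and a stretch of $b+2$ consecutive blocks at distance at least $2k$ from the ends. Exactly $m-1-b$ frames contain it. Call the stretch *bad* if its middle $b$ blocks are non-rigid and none of these frames is unique. The first requirement has probability at most $\Xi\sigma^{-bh}$.

Condition on the letters in the stretch and its frames. On $\mathcal N$, the repeats avoid these letters. The first $mh-10r$ letters of each repeat must form one of $\Xi$ words determined by the conditioning. Take a union bound over the order of the repeats and their starts, revealing them from left to right. There are two cases for each repeat.

- Its first $mh-10r$ letters are all new, and there are at most $2L$ possible starts.
- They overlap those of the previous repeat. There are then at most $k$ possible starts and at least $(1-1/m)h$ new letters.

By (4), each repeat contributes a factor of at most $\Xi\sigma^{-(1-1/m)h}$. Therefore

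$$\Pr(\mathcal N\text{ holds and the stretch is bad})\le\Xi\sigma^{-(m-1)(1-1/m)h}\le\Xi L^{-1-\eta/2}.$$

For small $\delta$, whp no stretch is bad. The case $b=m-1$ excludes $m-1$ consecutive non-rigid blocks, which places $B_1$ and $B_M$ in the flanks. The other cases supply the frames $W_j$. $\square$

From now on fix $s$ as in Lemma 2. Let $x$ and $z$ be $(r,k)$-copies of $s$. A path that aligns $x[B]$ with a substring of $z$ is *tame* if it costs at most $2r$ and each end of the substring is within $40r$ of the corresponding end of $z[B]$. The next lemma is a form of the observation of Cassis, Kociumaka and Wellnitz [2] that disjoint cheap alignments force a string to be repetitive.

**Lemma 3** (Meeting)**.** *Any two tame paths across a rigid block $B$ share a diagonal edge.*

*Proof.* Follow matches from $s[B]$ to $x[B]$, along the first path to $z$, back along the second path to $x[B]$, and back to $s[B]$. Use the same optimal alignment in the first and last steps. The result is an increasing partial map that preserves letters.

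The four alignments lose at most $r+2r+2r+r$ positions. At most $160r$ more are lost because the two substrings of $z$ have different ends. By rigidity the map has a fixed point, which is a match used by both paths. $\square$

Call $w\in\Sigma^k$ *admissible for $j$* if the substrings of $w$ closest to $s[W_j]$ are within distance $r$ of it and their leftmost start lies in $(h,h+r]$. Let $a_j$ be the start of $W_j$. For a copy $z=Z_1Z_2\cdots$, put $\pi(a)=|Z_1\cdots Z_a|$.

**Lemma 4** (Admissible Windows)**.** *A word is admissible for at most $m$ indices. An $(r,k)$-copy $z$ has exactly $r$ windows admissible for $j$, and each starts within $13r$ of $\pi(a_j)-h$.*

*Proof.* If $w$ is admissible for $j$ and $j'$, the two closest substrings have starts within $r$ and ends within $3r$ of each other. So $d(s[W_j],s[W_{j'}])\le6r$, and uniqueness gives $W_j=W_{j'}$. A frame contains only $m$ blocks, which proves the first claim.

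Call a substring $v$ of $z$ a *hit* if $d(v,s[W_j])\le r$. The string $z[W_j]$ is one. Let $J$ be minimal such that $z[J]$ contains $v$. Fragments have length at most $r+1$, so $z[J]$ extends $v$ by at most $r$ letters on each side. It follows that $|J|\le k$ and $d(s[J],s[W_j])\le4r$. By uniqueness $J$ starts within $10r$ of $a_j$, so $v$ starts within $12r$ of $\pi(a_j)$.

A window with a hit at an offset in $(h,h+r]$ therefore starts within $13r$ of $\pi(a_j)-h$, and it contains all hits. So a window is admissible exactly when the leftmost start of a closest hit in all of $z$ has offset in $(h,h+r]$. There are $r$ such windows. They fit in $z$ because $W_j$ is at least $2k$ from the ends. $\square$

Let $o_j$ be the number of sites of $W_j$ to the left of $B_j$. Let $\rho_j(u,w)$ be the least distance from $u$ to a substring of $w$ that starts in the *band* $[h+o_j-20r,\ h+o_j+20r]$. For $1\le j<M$ define

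$$c_j(x,w)=\rho_j(x[K_j],w)-\rho_j(x[B_j],w).$$

Subtracting the overlap follows the junction-tree formula for a chain [16].

**Lemma 5** (Local Formula)**.** *Let $x,z$ be $(r,k)$-copies of $s$, and for each $j<M$ let $w_j$ be a window of $z$ admissible for $j$. Then*
$$\sum_{j<M}c_j(x,w_j)\ge d(x,z).$$
*Equality holds if some optimal alignment of $x$ with $z$ crosses every $B_j$ along a tame path.*

*Proof.* Let $P_j$ and $Q_j$ be paths attaining $\rho_j(x[K_j],w_j)$ and $\rho_j(x[B_j],w_j)$, drawn in the grid of $x$ and $z$. Write $|P|$ for the cost of a path.

By Lemma 4, $w_j$ contains $z[W_j]$ with at least $40r$ letters on each side. The center of its band is within $14r$ of the start of $z[B_j]$. Thus $z[K_j]$ and $z[B_j]$ are candidates in the two minima, so $|P_j|,|Q_j|\le2r$. Both paths start within $34r$ of the start of $z[B_j]$. At each fragment boundary of $x$ they are within $34r+2r+2r$ of the corresponding boundary of $z$. Hence $Q_j$ is tame, and so are the initial and final parts of $P_j$ across $B_j$ and $B_{j+1}$.

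Let $P_0$ be the zero-cost path along the left flank from the origin to the end of $B_1$. Let $P_M$ be the zero-cost path along the right flank from the start of $B_M$ to the last corner. By Lemma 3, $P_{j-1}$ and $P_j$ share an edge in $B_j$. Switching paths at these edges gives a full alignment of $x$ with $z$.

At switch $j<M$, the unused beginning of $P_j$ and the unused end of $P_{j-1}$ join into a path. It aligns $x[B_j]$ with a substring of $w_j$ starting in the band, so it costs at least $|Q_j|$. Therefore $\sum_{j<M}|P_j|\ge d(x,z)+\sum_{j<M}|Q_j|$, which is the inequality.

For equality, let $P$ be the given optimal alignment, and let $Q_M$ be the zero-cost path along the flank across $B_M$. By Lemma 3, $P$ shares an edge with each $Q_j$. Follow $Q_j$ to its shared edge, then $P$ to the next shared edge, then $Q_{j+1}$ to its end. This path is a candidate for $\rho_j(x[K_j],w_j)$. As $j$ varies, each part of $P$ and of each $Q_j$ is used at most once. So $\sum_{j<M}|P_j|\le|P|+\sum_{j<M}|Q_j|$. $\square$

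**Theorem 2** (Exactness)**.** *For every $\eta>0$ there is $\epsilon=\epsilon(\eta,\sigma)>0$ such that whp a uniform ancestor $s\in\Sigma^L$ has the following property. For every $N$, all $(\epsilon\log L,\log L)$-copies $x_1,\dots,x_N$ of $s$, and every $k\ge(1+\eta)\log L$,*
$$\mathrm{LP}_k=\mathrm{OPT}.$$
*Every path in a decomposition of an optimal flow emits an optimal consensus.*

*Proof.* Feasibility passes to smaller orders, so it suffices to build a certificate for $\eta\le1$ and the $k$ fixed above. Each $x_n$ is an $(r_0,k)$-copy with $r_0=3\epsilon\log L$. Define

$$\lambda_n(w)=\frac1r\sum_{j:\ w\text{ admissible for }j}\Big(c_j(x_n,w)-\frac1N\sum_{n'}c_j(x_{n'},w)\Big). \tag{5}$$

Then $\sum_n\lambda_n=0$. The triangle inequality gives $|c_j(x_n,w)-c_j(x_{n'},w)|\le4r_0$. By Lemma 4, $|\lambda_n(w)|\le\zeta:=4mr_0/r$. Choose $\epsilon$ so small that $r_0+12\zeta k\le r$ for large $L$. In particular $\zeta<1/2$.

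Let $\Lambda_n(z)$ be the sum of $\lambda_n$ over the windows of $z$, and put

$$H_n(z)=d(x_n,z)-\Lambda_n(z).$$

This tends to infinity with $|z|$. Let $z$ be any minimizer among flanked strings. An optimal alignment that matches the flanks exactly cuts $z$ into fragments $Z_i$ with $d(x_n,z)=\sum_i d(X_{n,i},Z_i)$.

Take an interval $J$ of at most $k$ non-flank sites, and let $c=\sum_{i\in J}d(X_{n,i},Z_i)$. Replacing $z[J]$ by $x_n[J]$ lowers the distance by at least $c$. Since $|x_n[J]|\le2k$ and $|z[J]|\le2k+c$, the replacement creates or destroys at most $6k+c$ windows. Minimality gives $c\le\zeta(6k+c)$, so $c\le12\zeta k$. Thus $z$ is an $(r,k)$-copy of $s$, and its optimal alignment with $x_n$ is tame on every block.

Lemma 5 now holds with equality for $x_n$ and as an inequality for every $x_{n'}$. Averaging over the $r$ choices of each $w_j$ gives

$$\Lambda_n(z)\le d(x_n,z)-\frac1N\sum_{n'}d(x_{n'},z).$$

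So every minimizer satisfies $H_n(z)\ge\mathrm{cost}(z)/N\ge\mathrm{OPT}/N$. It follows that $H_n\ge\mathrm{OPT}/N$ everywhere, with equality only at optimal consensus strings.

A feasible solution has $\sum_n\mathbb E_{\mu_n}\Lambda_n=0$. Its cost is therefore $\sum_n\mathbb E_{\mu_n}H_n\ge\mathrm{OPT}$, which proves $\mathrm{LP}_k=\mathrm{OPT}$. For an optimal flow, apply this identity to the solutions of Lemma 1 and let $\theta\to0$. We obtain $\sum_n\mathbb E_{\nu_n}[H_n-\mathrm{OPT}/N]=0$, so every emitted string is optimal. $\square$

No independence between the sequences is needed, so they may be related by any tree. The optimal consensus need not be unique or equal to the ancestor.

## 6 Asymptotic Analysis

We now work in the random model at arbitrary mutation rates. Throughout, $N,L\to\infty$ at any relative speed, and $(\log L)/k\to R\in(0,\infty]$. We first show that a lossy code lets the sequences agree on their $k$-mers without sharing a consensus. We then show that the relaxation cannot improve on both this solution and the true optimum. Auxiliary symbols from Section 5 are reused with new meanings.

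Let $X$ be a fresh descendant of $s$, and put

$$\bar d(w,J)=\mathbb E[d(w,X[J])\mid s],\qquad f(J)=\min_w\bar d(w,J).$$

The expectation of $f(J)$ is subadditive in $|J|$, so

$$\gamma:=\lim_{|J|\to\infty}\frac{\mathbb Ef(J)}{g|J|}=\inf_{|J|\ge1}\frac{\mathbb Ef(J)}{g|J|}.$$

Changing one letter of $s$ changes $f(J)$ by at most $2g$.

A *code of rate $R$* consists of integers $b,m\ge1$ and a nonempty set $\mathcal C\subseteq\Sigma^m$ with $|\mathcal C|\le\sigma^{Rm}$. Its *distortion* is $\mathbb E\,d(U,\mathcal C)/b$ for uniform $U\in\Sigma^b$. Let $D(R)$ be the infimum of these distortions, with $D(\infty)=0$. This is Shannon's distortion-rate function [14] for edit distance, with the rate measured per output letter. Only codes of distortion at most 1 matter, and they have $m\le2b$.

**Lemma 6** (The Constants)**.**

1. *For $0\le R'\le R$, we have $0\le D(R')-D(R)\le\sqrt{(R-R')\ln\sigma}$.*
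2. *$D(R)=0$ if and only if $R\ge1$.*
3. *$\gamma\le D(0)$. If a fragment is not determined by its length and ancestral letter, then $\gamma>0$.*

The proof is in Appendix A. The next construction is related to channel resolvability [11], with the shifts of a sequence acting as the random codebook.

**Lemma 7** (Agreement by Coding)**.** $\limsup\mathbb E\,\mathrm{LP}_k^+/(gNL)\le D(R)$.

*Proof.* Fix $\epsilon\in(0,1/2)$ and $0<R'<R''<R$. Take a code of rate $R'$ and distortion at most $\min\{1,D(R')+\epsilon\}$. After passing to a Cartesian power, $\epsilon/|\mathcal C|\ge\sigma^{-R''m}$. Encode a word of length $b$ by a nearest codeword with probability $1-\epsilon$, and by a uniform codeword otherwise. On uniform input, the output law $\nu$ gives each codeword mass at least $\sigma^{-R''m}$.

Put $M=\lfloor gL/b\rfloor$. Truncate or randomly extend $x_n$ to a uniform word $u_n$ of length $Mb$, and encode it blockwise. The result $y_n$ consists of $M$ independent codewords of law $\nu$.

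Let $t=\lceil k/m\rceil+1$, and let $K=\epsilon M+O(t)$ be a multiple of $t$. Given $y_n$, let $\mu'_n$ be the law of its cyclic rotation by a uniform number of codewords in $\{0,\dots,K-1\}$. Such a rotation takes $O(\epsilon L)$ edits.

Every $v\in\mathcal C^t$ has $\nu^t(v)\ge L^{\xi-1}$ for some constant $\xi>0$. The $\mu'_n$-probability of seeing $v$ at a given position is an average of $K$ indicators of mean $\nu^t(v)$. These split into $t$ groups of independent indicators. By the Chernoff bound, the average exceeds $(1+\epsilon)\nu^t(v)$ with probability at most $t\exp(-\epsilon^2KL^{\xi-1}/(3t))$. There are at most $ML$ choices of position and $v$. So, for each $n$, whp all marginals of $\mu'_n$ on $t$ consecutive codewords are at most $(1+\epsilon)\nu^t$.

When this holds, the signed measure $((1+\epsilon)\nu^M-\mu'_n)/\epsilon$ has nonnegative marginals on $t$ consecutive codewords. They have mass 1 and agree on overlaps, so some Markov chain $\mu''_n$ has these marginals. Put $\mu_n=(\mu'_n+\epsilon\mu''_n)/(1+\epsilon)$. For any $n$ where the bound fails, put $\mu_n=\nu^M$.

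Every $\mu_n$ now has marginal $\nu^t$ on every $t$ consecutive codewords, so the solution is feasible for $\mathrm{LP}_k^+$. All strings used are within distance $2gL$ of $u_n$. The expected cost per sequence is therefore at most $(D(R')+O(\epsilon)+o(1))gL$. Let $\epsilon\to0$ and $R'\to R$. $\square$

For the converse let $R<\infty$, write $D=D(R)$, and fix $\epsilon\in(0,1)$. Define

$$\tau(w,J)=\min\{\bar d(w,J),\ gD|J|\}.$$

An interval is *short* if $1\le|J|\le k/\epsilon$. For $w\in\Sigma^k$ and short $J$, the pair $(w,J)$ is *lucky for $n$* if $d(w,x_n[J])\le\tau(w,J)-\epsilon k$. Let $\mathcal W_{n,i}$ be the set of words that are lucky for $n$ with some $J\ni i$.

**Lemma 8** (Lucky Pairs Are Rare)**.** *Whp, every $\mathcal C\subseteq\Sigma^k$ with at most $M=\lceil4gL/k\rceil$ words meets $\mathcal W_{n,i}$ for at most $\epsilon NL$ pairs $(n,i)$.*

*Proof.* Below, $c>0$ depends only on $\epsilon$ and the model. Short intervals that cover $S$ sites include at least $\epsilon S/(3k)$ disjoint ones, as is seen by taking a maximal disjoint subfamily.

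*Step 1: small dictionaries.* Let $\rho>0$ be a small constant. Say that $\mathcal C'$ *compresses* a short interval $J$ if

$$\Pr\big(d(X[J],\mathcal C')\le gD|J|-\epsilon k/2\ \big|\ s\big)\ge\rho/4.$$

Fix a nonempty $\mathcal C'\subseteq\Sigma^k$ of size at most $4\rho M\le L$. It has rate $(\log L)/k$, and $X[J]$ is uniform given its length. So $\mathbb E\,d(X[J],\mathcal C')\ge(D-o(1))g|J|$. By (2) and Markov's inequality, $\mathcal C'$ compresses $J$ with probability at most $8e^{-ck}/\rho$. These events are independent for disjoint intervals.

Let $t=\lceil\epsilon^2L/(12k)\rceil$. There are $e^{o(L)}$ choices of $t$ short intervals. The probability that some such $\mathcal C'$ compresses $t$ disjoint intervals is at most $\sigma^{4\rho Mk}e^{-ckt+o(L)}$. This tends to zero for small $\rho$. Fix an $s$ for which it does not happen.

*Step 2: subsampling.* For nonempty $\mathcal C$ of size at most $M$, put

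$$F_J=\max_{w\in\mathcal C}\big[\tau(w,J)-d(w,X[J])\big].$$

Call a short $J$ *exposed* if $\Pr(F_J\ge\epsilon k/2\mid s)\ge1/2$. We claim that exposed intervals cover fewer than $\epsilon L/2$ sites. Otherwise there are at least $\epsilon^2L/(6k)$ disjoint exposed intervals.

For one of them, let $p_w$ be the conditional probability that $F_J\ge\epsilon k/2$ with $w$ as the first maximizer. Then $1/2\le\sum_wp_w\le1$. Since $\tau\le\bar d$, (2) gives $p_w\le2e^{-ck}$.

Form $\mathcal C'$ by keeping each word independently with probability $\rho$. The kept mass has mean at least $\rho/2$ and variance at most $2e^{-ck}$. So with probability $1-o(1)$ it is at least $\rho/4$, and then $\mathcal C'$ compresses $J$. By Markov's inequality, some outcome has $|\mathcal C'|\le4\rho M$ and compresses at least half of the disjoint intervals. This contradicts Step 1.

*Step 3: the sample.* If $J$ is not exposed, (2) gives $\mathbb E[F_J\mid s]\le3\epsilon k/4$ for large $L$. Hence $\Pr(F_J\ge\epsilon k\mid s)\le2e^{-ck}$.

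If the lemma fails for $\mathcal C$, then lucky pairs with non-exposed intervals cover more than $\epsilon NL/2$ pairs $(n,i)$. They include $t'=\lceil\epsilon^2NL/(6k)\rceil$ pairs $(n,J)$ whose intervals are disjoint for equal $n$. There are $e^{o(NL)}$ choices of such pairs, and the corresponding events are independent given $s$. The probability is at most $e^{o(NL)}(2e^{-ck})^{t'}=e^{-\Omega(NL)}$. There are only $e^{O(L)}$ sets $\mathcal C$, and $N\to\infty$. $\square$

**Theorem 3** (Limit Value)**.** *In the random model, as $N,L\to\infty$ with $(\log L)/k\to R\in(0,\infty]$, the following limits hold in probability:*
$$\frac{\mathrm{OPT}}{gNL}\to\gamma,\qquad\frac{\mathrm{LP}_k}{gNL}\to\min\{\gamma,D(R)\},\qquad\frac{\mathrm{LP}_k^+}{gNL}\to\min\{\gamma,D(R)\}.$$
*Suppose that $\gamma<D(R)$ and that $(\mu_n)$ is feasible with cost $\mathrm{LP}_k+o(NL)$. Then whp a string drawn from $\frac1N\sum_n\mu_n$ has expected Star score $\mathrm{OPT}+o(NL)$.*

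*Proof.* Implied constants below do not depend on $\epsilon$. Whp, every string $z$ satisfies

$$\big|\mathrm{cost}(z)/N-\bar d(z,[L])\big|\le\epsilon(L+|z|). \tag{6}$$

For $|z|\le3gL/\epsilon$, this follows from (2) with $T=NL$ and a union bound. For longer $z$, both terms are within $(1+o(1))gL$ of $|z|$. The minimizers of both terms have length at most $3gL$, and $f([L])/(gL)\to\gamma$ by McDiarmid's inequality. This proves the first limit.

We next bound $\mathrm{LP}_k$ from below, and may assume $R<\infty$. Divide the sites into cells of length $\lceil\sqrt k\rceil$, the last possibly shorter. Put $E_n=\sum_Q\big||x_n[Q]|-g|Q|\big|$, summed over cells. Its mean is $O(Lk^{-1/4})$, so whp $\sum_nE_n=o(NL)$.

Take any feasible solution of cost $NV$ with $V\le2gL$. Let $q(w)$ be the common expected count of $w\in\Sigma^k$. The expected length of $z$ is also common to all $\mu_n$, and is at most $4gL$. Thus $q(\Sigma^k)\le4gL$.

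Let $\mathbf E$ denote expectation in the following experiment. Draw $n$ uniformly and $z\sim\mu_n$. Cut $z$ at all positions in a uniform residue class modulo $k$. Cut $x_n$ correspondingly along an optimal alignment, and move each cut of $x_n$ to the start of its cell. This gives *pieces* $(w,J)$, whose words concatenate to $z$ and whose possibly empty intervals partition $[L]$. The expected number of pieces is $O(L/k)$.

A letter that changes piece adds at most 2 to the cost and lies in a cell that was cut. The expected number of such letters is $O(L/\sqrt k)+\mathbf EE_n=o(L)$. Writing $d$, $\bar d$ and $\tau$ for $d(w,x_n[J])$, $\bar d(w,J)$ and $\tau(w,J)$, and summing over pieces, we get

$$\mathbf E\sum d\le V+o(L). \tag{7}$$

Let $\beta_{n,i}$ be the probability, given $n$, that site $i$ lies in a lucky piece. Each window of $z$ becomes a piece with probability $1/k$, so $\beta_{n,i}\le q(\mathcal W_{n,i})/k$. A set of $M$ independent words drawn proportionally to $q$ therefore meets $\mathcal W_{n,i}$ with probability at least $1-e^{-\beta_{n,i}}\ge\beta_{n,i}/2$. By Lemma 8, the expected number of sites in lucky pieces is at most $2\epsilon L$.

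We claim that

$$\mathbf E\sum(\tau-d)_+=O(\epsilon L),\qquad\mathbf E\sum(g\gamma|J|-\bar d)_+=O(\epsilon L). \tag{8}$$

Pieces with empty $J$ contribute nothing. At most $\epsilon L/k+2$ pieces have $|w|<k$ or $|J|>k/\epsilon$. For these, $\bar d$ is within $k$ of $g|J|$ and $d$ is within $k$ of $|x_n[J]|$. Together they contribute $O(\epsilon L)+E_n$ to each sum.

The remaining pieces have $|w|=k$ and short $J$. In the first sum, a lucky piece contributes at most $g|J|$, and any other at most $\epsilon k$. In the second sum, a piece contributes at most $\epsilon k$ unless $f(J)<g\gamma|J|-\epsilon k$. By McDiarmid's inequality this has probability $e^{-ck}$ for each short interval, so whp such intervals cover $o(L)$ sites. This proves (8).

Let $S$ be the expected number of sites in pieces with $\bar d>gD|J|$. Then (7) and (8) give

$$V\ge\mathbf E\sum\tau-O(\epsilon L)\ge gDS+g\gamma(L-S)-O(\epsilon L). \tag{9}$$

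Since $\epsilon$ is arbitrary, whp $\mathrm{LP}_k\ge(\min\{\gamma,D\}-o(1))gNL$. If $\gamma\le D$, the bound $\mathrm{LP}_k^+\le\mathrm{OPT}$ completes the proof of the limits. If $\gamma>D$, the lower bound matches the bound on the mean in Lemma 7, which gives convergence in probability.

For the last assertion, $V\le g\gamma L+o(L)$ and $D>\gamma$, so (9) gives $S=O(\epsilon L)$. On pieces with $\bar d>gD|J|$, use $\bar d\le d+|x_n[J]|+g|J|$. On the others, $\bar d=\tau$. By (7) and (8),

$$\mathbf E\,\bar d(z,[L])\le\mathbf E\sum\bar d\le V+O(\epsilon L).$$

Now apply (6). $\square$

By Lemma 6, at every mutation rate the gap $\mathrm{OPT}-\mathrm{LP}_k$ is whp at most $(\sqrt{R\ln\sigma}+o(1))gNL$. Polynomial-size programs therefore certify the optimum to any fixed accuracy per letter. At small rates, the two analyses give the sharp threshold.

**Corollary 1** (Sharp Threshold)**.** *For all $\eta,A>0$ there is $\theta$ with the following property. Consider a random model with $\gamma>0$ and $\mathbb E[e^{\theta d(s_i,X_i)}\mid s_i]\le2$, and let $N\to\infty$ with $N\le L^A$. Whp,*
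$$\mathrm{LP}_k^+=o(\mathrm{OPT})\ \text{ for }k\le\log L,\qquad\mathrm{LP}_k=\mathrm{OPT}\ \text{ for }k\ge(1+\eta)\log L.$$

*Proof.* The first statement is Theorem 3 with $R=1$, together with monotonicity in $k$. For the second, take $\epsilon$ from Theorem 2. A given interval of at most $\log L$ sites has more than $\epsilon\log L$ edits with probability at most $2^{\log L}e^{-\theta\epsilon\log L}$. This is below $L^{-A-2}$ for large $\theta$. A union bound shows that Theorem 2 applies. $\square$

The hypotheses hold for the TKF91 model of Section 2 with sufficiently small positive rates. Theorem 3 also shows that the permitted rate must depend on $\eta$: for fixed $\gamma>0$ we have $D(R)<\gamma$ when $R$ is close to 1.

## 7 Appendix A: Supplementary Proofs

**Proof of (2).** Reveal the fragments one at a time. The martingale increment $\Delta_i$ has conditional mean zero and satisfies $|\Delta_i|\le|X_i|+g$. The exponential moment gives $\mathbb E[e^{\lambda\Delta_i}\mid\text{past}]\le e^{C\lambda^2}$ for $|\lambda|\le\lambda_0$. Apply the Chernoff bound with $\lambda$ a small multiple of $\epsilon$. The law of $|X_i|$ does not depend on $s$, so the same constants work conditionally. $\square$

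**Proof of Lemma 6.** *Part 1.* Monotonicity is clear. Take a code of rate $R$ and distortion $\Delta\le1$. Split its power $\mathcal C^t$ into at most $M=\lceil2\sigma^{(R-R')mt}\rceil$ codes of rate $R'$. The distance from a uniform word of length $bt$ to each part is sub-Gaussian with variance proxy $bt/4$, and has mean at least $D(R')bt$. Taking the minimum over the parts gives

$$\Delta bt\ge D(R')bt-\sqrt{bt\ln M/2}.$$

Let $t\to\infty$ and use $m\le2b$.

*Part 2.* For $R\ge1$ take $b=m=1$ and $\mathcal C=\Sigma$. A code of distortion below $\delta$ has $m\le(1+\delta)b$. By the law of large numbers, most words of length $bt$ are then within distance $\delta bt$ of $\mathcal C^t$. By (1), the number of such words is at most $\sigma^{(R(1+\delta)+\xi)bt}$, where $\xi\to0$ as $\delta\to0$. For $R<1$ and small $\delta$ this is a contradiction.

*Part 3.* A code of rate 0 is a single word $w$. Using $w^{\lfloor gL/b\rfloor}$ in the definition of $f([L])$ gives $\gamma\le D(0)$.

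Now suppose that a fragment has positive entropy given its length and ancestral letter. Given all the lengths, $X$ determines its fragments. By the law of large numbers, whp $X$ takes a value whose probability given $s$ and the lengths is at most $e^{-cL}$. The word attaining $f([L])$ depends only on $s$ and has length at most $2gL$. By (1), for small $\delta$ at most $e^{cL/2}$ words lie within distance $\delta L$ of it. So whp $X$ is farther away, and $\gamma\ge\delta/g$. $\square$
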